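# The exact stock needed for feedback control of dynamical distribution networks with state and flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a distribution network on a connected graph with $m$ edges, flows confined to bounded intervals, and time-varying in/outflows that may act at every vertex and sum to zero. An in/outflow is called servable if an operator who knows it in advance can keep all storage nonnegative, starting from a given stock of total size $\sigma$. We determine exactly the initial states and storage bounds for which a causal controller can handle all servable in/outflows. The answer does not depend on the flow bounds: the least total stock is $(m+1)\sigma$, and the least storage range at a vertex of degree $k$ is $(k+1)\sigma$. One further graphical condition is necessary for consensus after the in/outflows settle at a constant value satisfying the interior point condition. When all conditions hold strictly, a centralized saturated PI controller achieves both aims. For bounded in/outflows and a start at consensus, a distributed PI controller needs only twice the least storage range, plus an arbitrarily small margin.

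## I. INTRODUCTION

A dynamical distribution network is a directed graph whose vertices store a commodity and whose edges carry controlled flows. Wei and van der Schaft [1], [2] found graphical conditions under which a saturated proportional-integral (PI) controller brings such a network to consensus despite unknown constant in/outflows. In [3] they added a lower bound on the storage and enforced it, while conserving mass, by throttling the flows that leave empty vertices. The main theorem of [3] concerns networks with neither in/outflows nor a priori flow constraints.

Storage matters most when both are present and the demand temporarily exceeds what the edges can deliver. The lower bound can then be kept only if the commodity is in the right place beforehand. An operator who knows the future can arrange this, whereas a feedback controller has to hedge. This paper computes the cost of hedging exactly, on every connected graph, for in/outflows that may act at all vertices and sum to zero. If the operator has total stock $\sigma$, feedback needs an additional stock $\sigma$ *for every edge*, however large or small its capacity. Theorem 8 gives the full necessary and sufficient condition, including upper bounds on the storage.

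The closest earlier work is the following. In [4], flow and input constraints are treated for constant disturbances. In [5], [6], storage and flow constraints are kept under unknown demands, but the demand must at each instant be one that the flows can cancel. Comparison with an unknown optimal schedule comes from packet routing, where the models differ somewhat from ours. In [7], a balancing rule is shown to need buffers of size $O(n\sigma)$ on $n$ vertices, and a lower bound is given in a model where the adversary also switches the edges. In [8], stability of balancing is proved under a cut condition. In [9], the optimal buffer size is found for trees with equal capacities and all traffic bound for the root.

Our use of invariants indexed by vertex sets follows [7], [8]. A sum of segments, which underlies our lower bound, also occurs as the extremal set in the balancing games of [10]. To our knowledge, no exact condition was known for general fixed networks.

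Section II fixes notation and Section III introduces the model. The problem is formulated in Section IV and the controller is designed in Section V. The main theorem is proved in Section VI. Section VII gives a distributed controller, Section VIII treats an operator with bounded reservoirs, and Section IX concludes.

## II. PRELIMINARIES AND NOTATIONS

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a weakly connected directed graph with $n\ge2$ vertices, $m$ edges and no self-loops. Two vertices are joined by at most one edge; parallel or opposite edges are first merged into one. The indicator vectors of a set $S\subseteq\mathcal V$, of a vertex $i$ and of $\mathcal V$ are $\mathbf 1_S$, $\mathbf 1_i$ and $\mathbf 1$. If edge $k$ leads from $i$ to $j$, the $k$-th column of the incidence matrix $B$ is $B_k=\mathbf 1_j-\mathbf 1_i$.

For $v\in\mathbb R^n$ we write $v(S)=\sum_{i\in S}v_i$. The number of neighbors of $i$ is $\deg_i$. The numbers of edges with both endpoints in $S$ and with exactly one endpoint in $S$ are $e(S)$ and $\delta(S)$. The number of edges between disjoint sets $A,C$ is $e(A,C)$. Counting edges gives

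$$e(S\cap T)+e(S\cup T)-e(S)-e(T)=e(S\setminus T,T\setminus S),\tag{1}$$

$$\delta(S)=\deg(S)-2e(S),\qquad e(S^c)=e(S)+m-\deg(S).\tag{2}$$

Vector inequalities are element-wise, and $\operatorname{sat}(v;a,b)$ is the element-wise projection of $v$ onto $[a,b]$.

**Lemma 1.** Let $\rho=\min_S\rho_S$ be the minimum of finitely many locally Lipschitz functions of time, with $\rho(0)\ge0$, and let $\theta>0$. Suppose that for almost all $t$ with $-\theta\le\rho(t)<0$, every minimizing $S$ has $\dot\rho_S(t)\ge0$. Then $\rho$ remains nonnegative.

*Proof.* For almost all $t$ all these functions are differentiable. Then $\dot\rho=\dot\rho_S$ for minimizing $S$, because $\rho_S-\rho$ has a minimum at $t$. Hence $\rho$ cannot decrease while it lies in $[-\theta,0)$. ∎

## III. A NETWORK MODEL WITH CONSTRAINED PI CONTROLLER

We consider the system

$$\dot x=B\mu+d(t),\qquad x(0)=x^0,\qquad \mu^-\le\mu(t)\le\mu^+,\tag{3}$$

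where $\mu^-<\mu^+$ are arbitrary vectors in $\mathbb R^m$. Measurable flows within these bounds are called *admissible*. The in/outflow $d$ is measurable and locally bounded, with $\mathbf 1^Td=0$. Thus $\mathbf 1^Tx$ is conserved.

As in [3], the stored energy is $H(x)=\sum_iH_i(x_i)$, with $H_i\in C^2(\mathbb R)$ strictly convex. We assume that there is a *consensus state* $x^*$, necessarily unique, with

$$\nabla H(x^*)=\alpha\mathbf 1,\qquad \mathbf 1^Tx^*=\mathbf 1^Tx^0 .$$

For an output $y\in\mathbb R^n$, to be chosen later, we use the PI controller in a standard anti-windup form:

$$\zeta=B^Ty,\qquad \mu=\operatorname{sat}(-\zeta-\eta;\mu^-,\mu^+),\qquad \dot\eta=-\mu-\eta,\tag{4}$$

with $-\eta(0)\in[\mu^-,\mu^+]$. On unsaturated edges $\dot\eta_k=\zeta_k$. Since $-\eta$ moves towards $\mu$, it remains in $[\mu^-,\mu^+]$. With $\Delta=\max_k(\mu_k^+-\mu_k^-)$, the controller therefore has the following property.

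**(P)** If $i,j$ are neighbors and $y_j-y_i\ge\Delta$, their edge carries the largest admissible flow towards $i$.

This flow is $\mu_k^+$ if $i$ is the head of the edge and $\mu_k^-$ if $i$ is its tail.

**Definition 2** (Interior point condition, cf. [2]). A constant $\bar d$ satisfies the interior point condition if $B\bar\mu+\bar d=0$ for some $\bar\mu\in[\mu^-,\mu^+]$ such that the edges with $\mu_k^-<\bar\mu_k<\mu_k^+$ form a weakly connected spanning subgraph. An in/outflow is *settling* if it equals such a constant from some time on.

**Lemma 3.** Consider (3), (4) with $d=\bar d$ and $\bar\mu$ as in Definition 2. Then

$$y^T\dot x+\frac{d}{dt}\tfrac12\|\eta+\bar\mu\|^2\le-\|\dot\eta\|^2.\tag{5}$$

Along a bounded solution on $[0,\infty)$ with $\dot\eta\equiv0$, we have $B^Ty\equiv0$.

*Proof.* Since $\mu_k$ is the projection of $-\zeta_k-\eta_k$ onto an interval containing $\bar\mu_k$,

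$$(\zeta_k+\eta_k+\mu_k)(\mu_k-\bar\mu_k)\le0.\tag{6}$$

Thus $y^T\dot x=\zeta^T(\mu-\bar\mu)\le\dot\eta^T(\mu-\bar\mu)$. Adding $\dot\eta^T(\eta+\bar\mu)$ gives (5).

If $\dot\eta\equiv0$, then $\mu=-\eta$ is constant. So $\dot x$ is constant, and it is zero by boundedness. The terms $\zeta_k(\mu_k-\bar\mu_k)$ are nonpositive by (6) and sum to $y^T\dot x=0$, so each vanishes. If $\zeta_k\ne0$, then $\mu_k=\operatorname{sat}(\mu_k-\zeta_k;\mu_k^-,\mu_k^+)$ lies at a bound and equals $\bar\mu_k$. Hence $\zeta$ vanishes on a connected spanning subgraph, and $y\in\operatorname{span}\mathbf 1$. ∎

## IV. STATE CONSTRAINTS UNDER TIME-VARYING IN/OUTFLOWS

Fix a reference stock $z^0\ge0$ with total $\sigma=\mathbf 1^Tz^0>0$, and put

$$Q=\{z\in\mathbb R^n\mid z\ge0,\ \mathbf 1^Tz=\sigma\}.$$

**Definition 4.** A *plan* for $d$ is a pair $(\nu,z)$, with $\nu$ an admissible flow, such that

$$\dot z=B\nu+d,\qquad z(0)=z^0,\qquad z(t)\in Q\quad\text{for all }t\ge0.$$

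An in/outflow is *servable* if it has a plan. The set of servable in/outflows is $\mathcal D$.

A plan may depend on the whole future of $d$, while a controller may not. The state constraints for the controller are $\gamma^-\le x\le\gamma^+$, with $\gamma_i^-\in\mathbb R$ and $\gamma_i^+\in\mathbb R\cup\{+\infty\}$.

**Definition 5.** A *causal controller* assigns an admissible flow to every $d\in\mathcal D$, so that in/outflows agreeing almost everywhere on an interval $[0,t]$ receive flows agreeing almost everywhere on $[0,t]$. It is *safe* if $\gamma^-\le x(t)\le\gamma^+$ for all $d\in\mathcal D$ and $t\ge0$. It is *regulating* if $x(t)\to x^*$ for every settling $d\in\mathcal D$.

This includes centralized, dynamic and discontinuous controllers, even those that measure $d$.

**Example IV.1** (Hydraulic network). Take two reservoirs joined by a pipe with flow in $[-1,1]$, and let $\gamma^-=0$. During a long period with $d=0$, a plan can move its whole stock to either reservoir. An arbitrarily fast withdrawal of $\sigma$ from either one, with a matching inflow at the other, is therefore servable. A safe controller must hold $\sigma$ in both, so this pipe costs an extra $\sigma$.

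We will show that these costs add up over all edges, although a plan has only one stock to move. Let $\mathcal W$ be the set of all $w\in\mathbb R^n$ such that

$$\gamma^-(S)+\sigma e(S)\ \le\ w(S)\ \le\ \gamma^+(S)-\sigma\big(e(S)+|S|\big)\tag{7}$$

for every nonempty $S\subseteq\mathcal V$. The relevant conditions are

- **(C1)** $\gamma_i^+-\gamma_i^-\ge\sigma(\deg_i+1)$ for every vertex $i$;
- **(C2)** $x^0-z^0\in\mathcal W$;
- **(C3)** $x^*-z\in\mathcal W$ for every $z\in Q$.

They hold *strictly* if all the inequalities involved are strict. None of them contains $\mu^-$ or $\mu^+$.

Since $\mathbf 1^Tx$ is conserved, infinite upper bounds can be replaced by sufficiently large finite ones without affecting safety, the conditions or their strictness. In the design and the proofs, $\gamma^+$ is therefore finite.

## V. THE DESIGN OF THE CONTROLLER

Assume (C1) and (C2). Put $M=\mathbf 1^T(x^0-z^0)$ and

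$$g_0(S)=\max\Big\{\gamma^-(S)+\sigma e(S),\ M-\gamma^+(S^c)+\sigma\big(e(S^c)+|S^c|\big)\Big\}.$$

A vector $w$ with $\mathbf 1^Tw=M$ lies in $\mathcal W$ if and only if $w(S)\ge g_0(S)$ for all $S\subseteq\mathcal V$. By (2), there is a constant $c_0$ such that

$$g_0(S)=\gamma^-(S)+\sigma e(S)+\max\{0,u(S)+c_0\},$$

where $u_i=\gamma_i^+-\gamma_i^--\sigma(\deg_i+1)\ge0$. The last term is a convex function of $u(S)$ with $u\ge0$. Its values at $S\cap T$ and $S\cup T$ therefore sum to at least its values at $S$ and $T$.

Fix $\theta>0$ and let $g=g_0-\theta\delta$. By (1) and (2),

$$g(S\cap T)+g(S\cup T)-g(S)-g(T)\ge(\sigma+2\theta)\,e(S\setminus T,T\setminus S).\tag{8}$$

For neighbors $i,j$ define the margin

$$\lambda_{ij}(x)=\min\{x(S)-g(S)\mid i\in S,\ j\notin S\}.$$

We say that $i$ has *priority* over $j$ at $x$ if $\lambda_{ij}(x)\le\sigma$ and $\lambda_{ji}(x)\ge\sigma+\theta$. At most one endpoint of an edge has priority. Finally, let

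$$\mathcal X_\theta=\{x\mid\gamma^--n\theta\mathbf 1\le x\le\gamma^++n\theta\mathbf 1\}.$$

**Proposition 6.** Assume (C1) and (C2), and let $d\in\mathcal D$. Suppose that, whenever $x(t)\in\mathcal X_\theta$ and $i$ has priority over $j$, their edge carries the largest admissible flow towards $i$. Then $x(t)\in\mathcal X_\theta$ for all $t\ge0$.

*Proof.* Take a plan $(\nu,z)$ for $d$ and put $w=x-z$, so that $\dot w=B(\mu-\nu)$. Let $\rho_S=w(S)-g(S)$ and $\rho=\min_{S\subseteq\mathcal V}\rho_S$. By (C2), $\rho(0)\ge0$.

If $\rho\ge-\theta$, the sets $\{i\}$ and $\{i\}^c$ give

$$\gamma_i^--n\theta\le w_i\le\gamma_i^+-\sigma+n\theta .$$

Since $0\le z_i\le\sigma$, this implies $x\in\mathcal X_\theta$.

Now suppose $-\theta\le\rho<0$. Let $S$ be a minimizer, and let $i\in S$ and $j\notin S$ be neighbors. Then $\lambda_{ij}(x)\le\rho_S+z(S)\le\sigma$. For any $T$ containing $j$ but not $i$, (8) gives

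$$\rho_T\ge\rho_{S\cap T}+\rho_{S\cup T}-\rho_S+\sigma+2\theta\ge\rho+\sigma+2\theta\ge\sigma+\theta .$$

Since $z(T)\ge0$, we obtain $\lambda_{ji}(x)\ge\sigma+\theta$. Thus $i$ has priority over $j$.

All edges between $S$ and $S^c$ therefore carry their largest flow into $S$, and $\dot\rho_S=\mathbf 1_S^TB(\mu-\nu)\ge0$. Lemma 1 gives $\rho\ge0$ for all time. ∎

The priority rule can be imposed on any controller through state-dependent saturation bounds, in the manner of [3]. By (2), each $\lambda_{ij}$ is obtained from two minimum cut problems, so the rule can be evaluated in polynomial time.

To obtain consensus as well, we build the rule into the Hamiltonian, at the cost of one term per vertex set. Let

$$\tilde H(x)=H(x)+\frac\kappa2\sum_{\emptyset\ne S\ne\mathcal V}\max\{0,\ \sigma+\theta-x(S)+g(S)\}^2,\qquad y=\nabla\tilde H(x),\tag{9}$$

where

$$\kappa\theta\ge\Delta+\max_{x\in\mathcal X_\theta}\max_{i,j}|H_i'(x_i)-H_j'(x_j)| .$$

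Suppose $i$ has priority over $j$ at $x\in\mathcal X_\theta$. The sets containing $j$ but not $i$ contribute nothing to $y_j-y_i$, and neither do those containing both or neither. The sets containing $i$ but not $j$ contribute at least $\kappa\theta$ in total. Hence $y_j-y_i\ge\Delta$, and by (P) the controller (4), (9) satisfies the hypothesis of Proposition 6.

The closed loop is locally Lipschitz in the state, and $\mu,\eta$ are bounded. It thus has unique global solutions and defines a causal controller.

## VI. INVARIANCE AND STABILITY ANALYSIS

The lower bound rests on the next proposition. For use in Section VIII, it is stated for more general sets $Q$.

**Proposition 7.** In Definition 4, let $Q$ be any compact convex subset of $\{z\mid\mathbf 1^Tz=\sigma\}$ containing $z^0$. For each edge $k$, let $a_k\ge0$ be such that two points of $Q$ differ by $a_kB_k$. Given a safe causal controller, define

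$$h(p)=\sup\ p^T\big(x(t)-z(t)\big),$$

where the supremum is over all $d\in\mathcal D$, all plans for $d$ and all $t\ge0$. Then

$$h(\mathbf 1_i)\le\gamma_i^+-\max_{z\in Q}z_i,\qquad h(-\mathbf 1_i)\le-\gamma_i^-+\min_{z\in Q}z_i .\tag{10}$$

Moreover, the function

$$h_0(p)=h(p)-\sum_{k=(i,j)\in\mathcal E}a_k\max\{p_i,p_j\}$$

is convex and positively homogeneous, hence subadditive.

*Proof.* The function $h$ is finite by safety, and it is convex and positively homogeneous. Note that any admissible $\nu$, together with any locally Lipschitz path $z$ in $Q$ starting at $z^0$, is a plan for $d=\dot z-B\nu$.

*Step 1: saturating the edges.* Fix $p$. Put $\nu_k^p=\mu_k^-$ if $p^TB_k\ge0$, and $\nu_k^p=\mu_k^+$ otherwise. While a plan uses $\nu^p$,

$$\frac d{dt}\,p^T(x-z)=\sum_kp^TB_k\,(\mu_k-\nu_k^p)\ge0,$$

whatever the controller does.

Given $\varepsilon>0$, choose an in/outflow, a plan and a time $t_0$ with $p^T(x(t_0)-z(t_0))\ge h(p)-\varepsilon$. Change the plan after $t_0$ as follows: use $\nu^p$ forever, move $z$ linearly to a prescribed point $z^1\in Q$, reached at a time $t_1$, and keep it there. This defines a new servable $d$. By causality $x$ is unchanged up to $t_0$, so

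$$p^T\big(x(t)-z^1\big)\ge h(p)-\varepsilon\qquad\text{for all }t\ge t_1.\tag{11}$$

Taking $p=\pm\mathbf 1_i$, optimizing over $z^1$ and using safety proves (10).

*Step 2: two plans for one in/outflow.* Suppose $p^TB_k=0$, and choose $z^1$ with $z^1+a_kB_k\in Q$. The in/outflow of Step 1 has a second plan. It differs from the first only in that edge $k$ carries $\mu_k^+$ instead of $\mu_k^-$ from time $t_1$ to $t_2=t_1+a_k/(\mu_k^+-\mu_k^-)$. Its state moves within $Q$ from $z^1$ to $z^1+a_kB_k$.

The trajectory $x$ is the same for both plans. Hence $w=x(t_2)-z^1$ and $w-a_kB_k$ both occur in the supremum defining $h$, and they have the same inner product with $p$. Given $q\in\mathbb R^n$, use one of them to bound $h(p+q)$ and the other to bound $h(p-q)$. By (11), letting $\varepsilon\to0$,

$$h(p+q)+h(p-q)-2h(p)\ge a_k|q^TB_k|\qquad\text{whenever }p^TB_k=0.\tag{12}$$

*Step 3: adding up the edges.* Consider a line with direction $q$ that crosses the $m$ hyperplanes $p^TB_k=0$ at $m$ distinct points. Between crossings, $h_0$ differs from $h$ by an affine function and is convex. At the $k$-th crossing, (12) shows that the slope of $h$ jumps by at least $a_k|q^TB_k|$. This is exactly the jump in the slope of $a_k\max\{p_i,p_j\}$. So $h_0$ is convex on the whole line.

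The hyperplanes are distinct, so such lines are dense among all lines. By continuity, $h_0$ is convex. ∎

**Theorem 8.** Consider the system (3) on $\mathcal G$, with arbitrary finite flow bounds $\mu^-<\mu^+$ and the servable in/outflows of Definition 4.

(i) A safe causal controller exists if and only if (C1) and (C2) hold.

(ii) If some safe causal controller is regulating, then (C3) holds as well.

(iii) If (C1), (C2) and (C3) hold strictly, then a PI controller of the form (4), (9) is safe and regulating.

*Proof.* (i) *Sufficiency.* By Section V, for every $\theta>0$ some causal controller keeps $x$ in $\mathcal X_\theta$ for all $d\in\mathcal D$. The set $\mathcal U$ of admissible flows is weak-$*$ compact in $L^\infty$, so $\mathcal U^{\mathcal D}$ is compact by Tychonoff's theorem. Causality is a closed condition in this space. So is each constraint $x(t)\in\mathcal X_\theta$, since $x(t)$ depends on the flow only through $\int_0^t\mu$.

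The causal controllers keeping $x$ in $\mathcal X_\theta$ thus form nonempty compact sets, which decrease as $\theta\downarrow0$. Any element of their intersection is safe.

*Necessity.* Apply Proposition 7 with $a_k=\sigma$, which is allowed because $\sigma\mathbf 1_i\in Q$ for every $i$. By (10),

$$h_0(\mathbf 1_i)\le\gamma_i^+-\sigma(\deg_i+1),\qquad h_0(-\mathbf 1_i)\le-\gamma_i^- .$$

Since $0=h_0(0)\le h_0(\mathbf 1_i)+h_0(-\mathbf 1_i)$, condition (C1) follows.

Exactly $\deg(S)-e(S)$ edges have an endpoint in $S$. Subadditivity of $h_0$ therefore gives

$$h(-\mathbf 1_S)=h_0(-\mathbf 1_S)-\sigma e(S)\le-\gamma^-(S)-\sigma e(S),$$

$$h(\mathbf 1_S)=h_0(\mathbf 1_S)+\sigma\big(\deg(S)-e(S)\big)\le\gamma^+(S)-\sigma\big(e(S)+|S|\big).$$

These are the inequalities (7). Consequently

$$x(t)-z(t)\in\mathcal W\quad\text{for every }d\in\mathcal D,\text{ every plan for }d\text{ and every }t.\tag{13}$$

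At $t=0$ this is (C2).

(ii) Let $\bar\mu=(\mu^-+\mu^+)/2$ and $d\equiv-B\bar\mu$. This in/outflow is servable and settling. Given $z^1\in Q$, connectedness provides $f$ with $Bf=z^1-z^0$. For every large $t$, the flow equal to $\bar\mu+f/t$ on $[0,t]$ and to $\bar\mu$ afterwards gives a plan for $d$ with $z(t)=z^1$. By (13), $x(t)-z^1\in\mathcal W$. Letting $t\to\infty$ yields (C3).

(iii) For small $\theta$, the three conditions still hold for the tightened bounds $\gamma^-+n\theta\mathbf 1$ and $\gamma^+-n\theta\mathbf 1$. Construct (9) for these bounds. By Proposition 6, the controller is safe for the original ones.

Let $\emptyset\ne S\ne\mathcal V$. Applying (C3) to a point $z\in Q$ with $z(S)=\sigma$ gives $x^*(S)-g_0(S)\ge\sigma$. Since $\delta(S)\ge1$, we have $x^*(S)-g(S)\ge\sigma+\theta$. Hence $\nabla\tilde H(x^*)=\nabla H(x^*)=\alpha\mathbf 1$.

Once a settling $d\in\mathcal D$ has become constant, the closed loop is autonomous and its trajectory is bounded. Take as Lyapunov function $V=\tilde H(x)+\frac12\|\eta+\bar\mu\|^2$. By (5), $\dot V\le-\|\dot\eta\|^2$. LaSalle's invariance principle and Lemma 3 give $\nabla\tilde H(x)\in\operatorname{span}\mathbf 1$ on the limit set. As $\tilde H$ is strictly convex and $\mathbf 1^Tx=\mathbf 1^Tx^*$, this forces $x=x^*$. ∎

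**Corollary 9.** Let $\gamma^-=0$. Without upper bounds, a safe causal controller exists if and only if

$$(x^0-z^0)(S)\ge\sigma e(S)\qquad\text{for all }S\subseteq\mathcal V.$$

The least total stock $\mathbf 1^Tx^0$ is $(m+1)\sigma$. It can be attained simultaneously with the least upper bounds $\gamma_i^+=\sigma(\deg_i+1)$.

*Proof.* The criterion is Theorem 8(i), and $S=\mathcal V$ gives the bound on the total. For the stated upper bounds, $x^0=z^0+\frac\sigma2\deg$ satisfies (C2) by (2). ∎

**Remark 10.** In Step 1 of Proposition 7, $z$ may move arbitrarily slowly. The necessity proofs therefore remain valid if $\mathcal D$ is restricted to piecewise constant in/outflows within any prescribed positive distance of $-B[\mu^-,\mu^+]$. At distance zero no stock is needed, since a controller measuring $d$ can cancel it. Thus an arbitrarily small excess rate already incurs the full cost.

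**Example VI.1** (Hydraulic network continued). Take identical reservoirs with $\gamma^-=0$ and no upper bounds, all starting with volume $\ell$. Safety together with regulation requires

$$\ell\ge\sigma\max_{S\ne\emptyset}\frac{e(S)+1}{|S|},$$

and strict inequality suffices. The threshold is $\sigma$ for a tree, $(1+\frac1n)\sigma$ for a ring, and $(\frac{n-1}2+\frac1n)\sigma$ for a complete graph. For the network with five reservoirs and seven pipes simulated in [3], it is $8\sigma/5$.

## VII. A DISTRIBUTED CONTROLLER

The output (9) depends on the whole state. We now replace it by a local one, and also enlarge the class of in/outflows. Let $c(S)=\max_{\mu^-\le\mu\le\mu^+}\mathbf 1_S^TB\mu$ be the capacity into $S$. Consider the following burst condition, of the type used in [8], [11]:

$$-\int_{t_0}^{t_1}\mathbf 1_S^Td\,dt\le(t_1-t_0)\,c(S)+\sigma\qquad\text{for all }S\text{ and }0\le t_0\le t_1.\tag{14}$$

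Every servable $d$ satisfies (14), because $z(S)$ stays in $[0,\sigma]$ along a plan.

Give each edge a second state $\xi_k$, with $\xi(0)=0$, and use (4) with

$$v=\nabla H(x-B\xi),\qquad \tau\dot\xi=-\xi+\operatorname{sat}(\kappa B^Tv;-b\mathbf 1,b\mathbf 1),\qquad y=\frac{\Delta\kappa}{\theta}\,v.\tag{15}$$

Each vertex uses only its own storage and the states of its edges. Each edge uses only the values of $v$ at its endpoints.

**Theorem 11.** Let $x^0=x^*$ and $\varepsilon,D>0$. There are $\theta,b,\kappa,\tau>0$ such that, for every $d$ satisfying (14) and $\|d(t)\|_\infty\le D$, the closed loop (3), (4), (15) satisfies

$$|x_i(t)-x_i^*|\le\sigma(\deg_i+1)+\varepsilon\qquad\text{for all }i\text{ and }t\ge0.$$

If $d$ is also settling, then $x(t)\to x^*$.

*Proof.* Choose $\theta$ with $n(m+n+3)\theta\le\varepsilon$, and put $b=\sigma+(m+n+3)\theta$. Choose $\kappa$ so large that $H_i'(x_i^*-\theta)\le\alpha-nb/\kappa$ for all $i$. Note that $\|\xi\|_\infty\le b$ at all times. Define

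$$F_S=(x-x^*)(S)+b\,\delta(S),\qquad \beta_S(t)=\max_{0\le t_0\le t}\int_{t_0}^t\big(-\mathbf 1_S^Td-c(S)\big).$$

Then $0\le\beta_S\le\sigma$, and $\dot\beta_S\ge-\mathbf 1_S^Td-c(S)$ almost everywhere.

Let $\rho_S=F_S+\beta_S$ and $\rho=\min_S\rho_S$, so that $\rho(0)=0$. We work on the maximal initial interval on which $\rho>-\theta$. There $F_S\ge-\sigma-\theta$ for all $S$, which confines $x$ to a compact set independent of $\tau$ and $d$.

*Step 1: the choice of $\tau$.* Put $\omega=\tau\dot\xi$, viewed through (15) as a function of $(x,\xi)$. Let

$$\Phi(x,\xi)=\kappa H(x-B\xi)+\tfrac12\|\xi\|^2,\qquad G=\Phi(x,\xi)-\min_{\|\xi'\|_\infty\le b}\Phi(x,\xi').$$

Strong convexity gives

$$\Phi(x,\xi')\ge\Phi(x,\xi)+\nabla_\xi\Phi^T(\xi'-\xi)+\tfrac12\|\xi'-\xi\|^2 .$$

Over the box $\|\xi'\|_\infty\le b$, the right side is minimal at $\xi'=\xi+\omega$. Hence

$$\nabla_\xi\Phi^T\omega\le-G.\tag{16}$$

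Since $\dot x$ is bounded, $\dot G\le K-G/\tau$ almost everywhere, with $K$ independent of $\tau$ and $d$. Also $G(0)=0$, so $G\le K\tau$. The functions $\omega$ and $G$ are continuous, and $\omega$ vanishes wherever $G$ does. By compactness, we can fix $\tau$ so small that $\|\omega\|_\infty\le\theta$ throughout the interval.

*Step 2: a bound on $r=x-B\xi$.* For an edge $k$ joining $i$ and $j$, write $\xi_{ij}=B_{ik}\xi_k$. By Step 1, $\xi_{ij}$ is within $\theta$ of $\operatorname{sat}(\kappa(v_i-v_j);-b,b)$. Moreover,

$$F_S=(r-x^*)(S)+\sum_{i\in S,\ j\notin S}(b+\xi_{ij}),\tag{17}$$

where the sum runs over neighbors and has nonnegative terms.

One of the $n+1$ intervals $[\alpha-(l+1)b/\kappa,\ \alpha-lb/\kappa)$, $l=0,\dots,n$, contains no $v_i$. Let $A$ be the set of vertices with $v_i$ below this interval. For $S=A$, each term of the sum in (17) is at most $\theta$, so $(r-x^*)(A)\ge-\sigma-(m+1)\theta$.

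On $A$ we have $r_i<x_i^*$. Outside $A$ we have $r_i\ge x_i^*-\theta$, by the choice of $\kappa$. Therefore

$$(r-x^*)(S)\ge-\sigma-(m+n+1)\theta=-b+2\theta\qquad\text{for all }S.\tag{18}$$

*Step 3: invariance.* If $\rho_S<0$, then $F_S<0$. By (17) and (18), $\xi_{ij}\le-2\theta$ for all neighbors $i\in S$, $j\notin S$. Thus $\kappa(v_j-v_i)\ge\theta$, that is, $y_j-y_i\ge\Delta$. By (P), the flow into $S$ equals $c(S)$, and so $\dot\rho_S\ge0$.

Lemma 1 gives $\rho\ge0$, so the interval is all of $[0,\infty)$. The sets $\{i\}$ and $\{i\}^c$ now give $|x_i-x_i^*|\le b\deg_i+\sigma$, which implies the stated bound.

*Step 4: convergence.* After $d$ has settled, let $V=\frac\Delta\theta\Phi+\frac12\|\eta+\bar\mu\|^2$. By (5) and (16),

$$\dot V\le-\|\dot\eta\|^2-\frac{\Delta}{\theta\tau}G .$$

On the limit set, $B^Tv=0$ by Lemma 3, and $\omega=0$ because $G=0$. Hence $\xi=0$ and $x=x^*$. ∎

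If $D>\max_{\mu^-\le\mu\le\mu^+}\|B\mu\|_\infty$, Remark 10 shows that every causal controller needs a range of $\sigma(\deg_i+1)$ at vertex $i$ for this class of in/outflows. Up to $\varepsilon$, the controller (15) is thus within a factor two of optimal at all vertices simultaneously.

## VIII. PLANS WITH BOUNDED RESERVOIRS

Suppose now that plans must also respect reservoir sizes $s_i>0$. In Definition 4, replace $Q$ by $Q_s=\{z\in Q\mid z\le s\}$, with $z^0\in Q_s$. Assume $\max_is_i\le\sigma\le\mathbf 1^Ts-\max_is_i$, and put $a_{ij}=\min\{s_i,s_j\}$.

**Theorem 12.** Under these assumptions, a safe causal controller can exist only if

$$\gamma_i^+-\gamma_i^-\ge s_i+\sum_{j\text{ neighbor of }i}a_{ij}\qquad\text{for all }i.$$

If the same inequalities hold with the sum over all $j\ne i$, then one exists for the initial state $x_i^0=\gamma_i^-+z_i^0+\frac12\sum_{j\ne i}a_{ij}$.

*Proof. Sufficiency.* Put $w^0=x^0-z^0$ and, for $\theta>0$,

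$$\rho_S(w)=(w-w^0)(S)+\tfrac12\sum_{i\in S,\ j\notin S}(a_{ij}+\theta),$$

where the sum runs over all pairs. Given $x$ and $z,z'\in Q_s$, let $S$ minimize $\rho_S(x-z)$ and let $T$ minimize $\rho_T(x-z')$. Put $A=S\setminus T$ and $C=T\setminus S$. Comparing $S$ with $S\cap T$, and $T$ with $S\cup T$, and adding the two inequalities gives

$$\sum_{i\in A,\ j\in C}(a_{ij}+\theta)\le z(A)-z'(A)\le s(A).$$

By symmetry the left side is also at most $s(C)$. On the other hand,

$$\sum_{i\in A,\ j\in C}a_{ij}\ge\sum_{i\in A}\min\{s_i,s(C)\}\ge\min\{s(A),s(C)\}.$$

Hence $A$ or $C$ is empty.

Let $P_{ij}$ be the set of $x$ for which, for some $z\in Q_s$, a minimizer contains $i$ but not $j$. The sets $P_{ij}$ and $P_{ji}$ are closed, and we have just shown that they are disjoint. Interpolating with the distances to them gives a locally Lipschitz admissible feedback that sends the largest flow towards $i$ on $P_{ij}$, and towards $j$ on $P_{ji}$.

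Along any plan, Lemma 1 then yields $\rho_S(x-z)\ge0$ for all $S$. The sets $\{i\}$ and $\{i\}^c$ give $x\in\mathcal X_\theta$. Let $\theta\downarrow0$ as in Theorem 8(i).

*Necessity.* By the assumption on $\sigma$, each $z_i$ ranges over $[0,s_i]$ in $Q_s$. Also, $Q_s$ contains a point with $z_i=a_{ij}$ and $z_j=0$, together with the point obtained by exchanging these two entries. Proposition 7 therefore applies with $a_k=a_{ij}$, and the claim follows from (10) and $h_0(\mathbf 1_i)+h_0(-\mathbf 1_i)\ge0$. ∎

The two conditions coincide on complete graphs. In particular, reservoirs $n$ times as large as those of the plan always suffice. For equal $s_i$, this factor is necessary at every vertex adjacent to all others.

## IX. CONCLUSIONS

For balanced in/outflows acting at all vertices, we have characterized when a causal controller can keep given storage bounds against everything that is servable with foresight. Each edge costs one copy of the reference stock, regardless of its capacity. Under strict versions of the necessary conditions, a saturated PI controller also achieves consensus. For bounded in/outflows and a start at consensus, a distributed version loses essentially a factor two in storage range.

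If the in/outflows act only at some terminal vertices, the conditions remain sufficient, but our necessity proof does not apply. That case remains open, as do the equality case of Theorem 8(iii) and the exact condition in Theorem 12 for general graphs.
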